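# A Blocking Probability Determines the Worst-Case Min–Max Gap of Multiple Exercise American Options up to a Factor of Four

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the lower hedging price of an American option with non-negative payoffs and multiple exercise rights in a frictionless, arbitrage-free, finite scenario tree. The contract may restrict the exercise dates in any deterministic way, provided that it imposes no obligation and allows each date on its own. The tightest linear programming relaxation of the exercise constraints yields the lowest martingale price, which may exceed the lower hedging price. For every such contract we determine the worst ratio of the two prices, over all markets and payoffs, within a factor of four. The answer is expressed through the probability that randomly thinned exercise makes a later date unavailable. For contracts defined by caps on time intervals we obtain a combinatorial formula, valid up to absolute constants. With $h$ rights and a long enough horizon, the worst ratio is exactly $h$ under any latency of at least two periods, and of order $h^{1/k}$ under a cap of $k$ exercises per sliding window. For a contract checked by a finite automaton it is bounded or of order $T^{1/k}$, where $T$ is the horizon and $k$ is an integer. All lower bounds hold for puts at any positive interest rate. We also characterize the contracts whose relaxation is always exact, and disprove a conjecture of Giandomenico and Pınar.

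**Keywords** American options • Swing options • Multiple exercise rights • Lower hedging price • Linear programming • Integrality gap • Randomized rounding

## 1 Introduction

A basic fact about American options in frictionless incomplete markets is that the buyer's hedging price equals the lowest price assigned by a martingale measure:

$$\max_{\tau}\min_{Q}\mathbb E^Q[F_\tau]=\min_{Q}\max_{\tau}\mathbb E^Q[F_\tau]. \tag{1}$$

See Karatzas and Kou [12] and Föllmer and Schied [9], and Riedel [21] for multiple priors. On a scenario tree, (1) says that the buyer's mixed-integer program has an exact linear programming (LP) relaxation, as shown by Pennanen and King [17] and Camcı and Pınar [4].

Contracts with several exercise rights usually carry further constraints. Carmona and Touzi [5] treat a latency, or refraction period, between exercises. Bender et al. [3] combine latency with volume constraints, and Essis-Breton and Gaillardetz [7] give algorithms for more general restrictions. Under a single pricing measure, Bardou et al. [1] prove that integer volume limits admit a bang-bang optimal policy. Li [15], Laeven et al. [14] and Grigorova et al. [11] develop dynamic programming for multiple stopping under non-linear evaluations. For one right, divisible exercise can help the buyer under transaction costs [18, 22], and (1) can fail when options are held statically [2]. Delage et al. [6] examine when randomization benefits an ambiguity-averse decision maker.

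Giandomenico and Pınar [10] considered the LP relaxation and (1) for $h$ rights. They proved exactness for calls, and for puts at zero interest. They conjectured it for puts at positive interest, and remarked that a longer latency would require a modified constraint. Their work raises a broader question, which to our knowledge none of the papers above answers. Given the exercise rules of a contract, how large can the ratio of the two sides of (1) be?

We answer this question within a factor of four for every contract without obligations. Let $\Gamma$ be the supremum of the ratio over markets and non-negative payoffs. Take a fractional exercise plan, and mark each date with probability $p$ times the fraction exercised there. Let $\beta(p)$ be the largest probability that exercising at the marked dates would make some later date unavailable. Our main result is

$$\frac{\beta(p)}{p}\ \le\ \Gamma\ \le\ \frac{1}{p\,(1-\beta(p))}\qquad(0<p\le1).$$

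The best lower and upper bounds obtained in this way are within a factor of four of each other, once the trivial bound $\Gamma\ge1$ is included. The function $\beta$ involves no prices, payoffs or martingale measures.

We then evaluate the bounds for all contracts defined by caps on intervals and for all finite-state contracts. The exercise rules turn out to matter greatly. With $h$ unrestricted rights, $\Gamma$ is at most 4 and tends to 1 as $h$ grows. One compulsory idle date after each exercise raises it to $h$, if the horizon accommodates the rights.

The method has precedents in combinatorial optimization. Scaling followed by independent rounding is due to Raghavan and Thompson [20], and exponents of the form $1/k$ are familiar from packing problems with capacity $k$. Online contention resolution [8] also starts from a thinned fractional solution. Our upper bound adapts the method of conditional probabilities [19]. Our lower bound turns conditional probabilities into a strategy for an adversary, an idea that Spencer [23] calls antirandomization. What we add is that the two arguments match for every contract, and that the adversary can be realized as a market for an ordinary put.

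The bounds concern the worst case, and the extremal trees are built for the purpose. A particular market may have a much smaller gap. Minimum-take obligations and transaction costs are outside our scope.

Section 2 describes the market and the contracts, and Sect. 3 the optimization models. Section 4 contains the main theorem and its applications. Section 5 concludes.

## 2 The Scenario Tree and the Exercise Constraints

The market is a finite non-recombinant tree with node set $\mathcal N$, root $0$, and all leaves at date $T$. A node $n$ has date $t(n)$, parent $\pi(n)$ and set of children $\mathcal C(n)$. There are a riskless asset and finitely many risky assets. All amounts are discounted, so the price vector $S_n$ has first coordinate 1. We assume that there is no arbitrage. We write $\mathcal Q$ for the polytope of martingale measures, which is the closure of the set of equivalent ones.

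For a non-leaf node $n$ and numbers $Y_m$, $m\in\mathcal C(n)$, put

$$\rho_n(Y)=\min\Big\{\sum_{m\in\mathcal C(n)}q_mY_m:\ q\ge0,\ \sum_{m\in\mathcal C(n)}q_mS_m=S_n\Big\}.$$

At a leaf put $\rho_n=0$. The map $\rho_n$ is monotone and positively homogeneous. We use the following standard consequence of LP duality [9, 13]. The largest amount that can be borrowed at date 0, and repaid with certainty from trading and a cash flow $(c_n)$, is

$$\min_{Q\in\mathcal Q}\mathbb E^Q\Big[\sum_{t=0}^Tc_t\Big]=V_0,\qquad\text{where } V_n=c_n+\rho_n(V). \tag{2}$$

An exercise at node $n$ pays $F_n\ge0$. If the riskless asset grows by a factor $R$ per period and a stock has discounted price $X_n$, the put with strike $K$ has $F_n=(KR^{-t(n)}-X_n)^+$.

**Definition 1.** A *contract* is a family $\mathcal I$ of subsets of $\{0,\dots,T\}$ that contains every singleton and is closed under taking subsets. Its members are called *admissible*. A *policy* on a tree is a vector $e\in\{0,1\}^{\mathcal N}$ whose exercise dates form an admissible set along every path. A *mixed policy* is a convex combination of policies.

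Closure under subsets expresses the absence of obligations. The contract of [10] is $\{A:|A|\le h\}$.

A contract has *interval caps* if it is defined by inequalities $|A\cap I|\le b_I$. Here $I$ ranges over an arbitrary family of intervals of dates, and the $b_I\ge1$ are integers. This class includes total, monthly and sliding-window limits, latency, and all their combinations.

## 3 The Formulation

Let $E$ be the set of policies. Following [10], the buyer solves the problem AP1:

$$\begin{array}{lll}
\max & V\\
\text{s.t.} & S_0\cdot\theta_0=F_0e_0-V,\\
& S_n\cdot(\theta_n-\theta_{\pi(n)})=F_ne_n, & n\ne0,\\
& S_n\cdot\theta_n\ge0, & t(n)=T,\\
& e\in E.
\end{array}$$

The relaxation AP2 replaces $E$ by its convex hull. No relaxation that uses valid inequalities in the exercise variables alone is tighter. Denote the two optimal values by $v$ and $\bar v$. By (2) and the minimax theorem for bilinear functions on polytopes,

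$$v=\max_{e\in E}\min_{Q\in\mathcal Q}\mathbb E^Q\Big[\sum_tF_te_t\Big],\qquad
\bar v=\min_{Q\in\mathcal Q}\max_{e\in E}\mathbb E^Q\Big[\sum_tF_te_t\Big].$$

Thus $v$ is the lower hedging price and $\bar v$ is the lowest martingale price.

For interval caps, AP2 is the obvious relaxation. Indeed, suppose that $x\in[0,1]^{\mathcal N}$ satisfies the caps along every path, and let $y_n$ be the sum of $x$ from the root to $n$ inclusive. As in systematic sampling [16], set

$$e^u_n=\lfloor y_n+u\rfloor-\lfloor y_n-x_n+u\rfloor,\qquad 0\le u<1.$$

Sums over intervals telescope, so each $e^u$ is a policy. Their average over $u$ is $x$.

**Definition 2.** The *gap* $\Gamma(\mathcal I)$ is the least constant such that $\bar v\le\Gamma(\mathcal I)\,v$ for all markets of Sect. 2 and all payoffs $F\ge0$.

We now define the quantity that controls the gap. Consider the complete binary tree whose nodes at date $t$ are the strings $\xi_0\dots\xi_{t-1}$ of zeros and ones.

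**Definition 3.** A *plan* is a mixed policy $x$ on this binary tree. Given a plan and $p\in(0,1]$, generate the string at random, taking $\xi_t=1$ with conditional probability $p\,x_t$, where $x_t=x_{\xi_0\dots\xi_{t-1}}$. Date $t$ is *marked* if $\xi_t=1$. Write $M_t$ for the set of marked dates before $t$. *Blocking* occurs if

$$M_t\cup\{t\}\notin\mathcal I\quad\text{for some } t\le T.$$

The *blocking probability* $\beta(p)$ is the maximum probability of this event over all plans.

The maximum exists by compactness. A plan may react to earlier marks. The blocked date need not itself be marked.

## 4 The Main Result

**Theorem 1.** *Let $\mathcal I$ be any contract, $\Gamma=\Gamma(\mathcal I)$ and $0<p\le1$.*

1. *In every market and for all payoffs $F\ge0$, we have $v\ge p\,(1-\beta(p))\,\bar v$.*
2. *$\Gamma\ge\beta(p)/p$. For any given $R>1$ and $K>0$, this remains true if only puts with strike $K$ are considered, in one-stock markets with growth factor $R$ and at most three children per node.*
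3. *With $\Lambda=\max\{1,\ \sup_{0<p\le1}\beta(p)/p\}$, we have $\Lambda\le\Gamma\le4\Lambda$.*

For part 2 we need a way of turning a worst-path problem into a put.

**Lemma 1.** *Let $\mathcal G$ be a tree with all leaves at date $T$, at most two children per node, and weights $G_n\ge0$. Let $R>1$ and $K>0$. There is an arbitrage-free one-stock market with growth factor $R$, whose tree contains $\mathcal G$ and has at most three children per node, with the following property. For some $\alpha>0$, the put with strike $K$ satisfies*

$$\min_{Q\in\mathcal Q}\mathbb E^Q\Big[\sum_tF_tx_t\Big]=\alpha\min_{P}\sum_{n\in P}G_nx_n\qquad\text{for all }x\ge0,$$

*where $P$ ranges over the root-to-leaf paths of $\mathcal G$.*

*Proof.* Give each node of $\mathcal G$ the discounted stock price

$$X_n=\frac{KR^{-t(n)}-2K\delta G_n}{1-\delta G_n}.$$

Since $R>1$, for small $\delta>0$ these prices are positive, at most $K$, and strictly decreasing along paths. Direct calculation gives $F_n=\delta G_n(2K-X_n)$.

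Add to each non-leaf node of $\mathcal G$ one child with discounted price $2K$, followed by a single path on which this price is constant. The put pays nothing at the added nodes. There is no arbitrage, because each non-leaf node of $\mathcal G$ has both a higher and a lower successor price.

An extreme one-step martingale measure at such a node $n$ gives mass $(2K-X_n)/(2K-X_m)$ to one child $m$ in $\mathcal G$, and the rest to the added child. Apply (2) with $c_n=F_nx_n$, and set $W_n=V_n/(\delta(2K-X_n))$. We get $W_n=G_nx_n+\min_mW_m$, where the minimum is over the children in $\mathcal G$ and is omitted at leaves. The claim follows with $\alpha=\delta(2K-X_0)$. □

Policies on the market restrict to policies on $\mathcal G$, and policies on $\mathcal G$ extend by zero. An arbitrarily small perturbation of the weights gives siblings distinct prices. Our lower bounds therefore also hold when the stock generates the filtration.

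*Proof of Theorem 1. Part 1.* Let $x$ be an optimal mixed policy for AP2. Put $C_n=\rho_n(V)$ and $V_n=F_nx_n+C_n$, so that $V_0=\bar v$.

For a node $n$ at date $t$ and an admissible set $A$ of earlier dates, define

$$U_n(A)=\max\big\{\rho_n(U(A)),\ F_n+\rho_n(U(A\cup\{t\}))\big\}.$$

The second entry is omitted if $A\cup\{t\}\notin\mathcal I$. Following the maximizing choices gives a policy of value $U_0(\emptyset)$. Hence $v\ge U_0(\emptyset)$.

Next define numbers $s_n(A)\in[0,1]$ backwards. If $A\cup\{t\}\notin\mathcal I$, put $s_n(A)=0$. Otherwise put

$$s_n(A)=px_n\,\sigma_n(A\cup\{t\})+(1-px_n)\,\sigma_n(A),$$

where $\sigma_n(B)=\min_{m\in\mathcal C(n)}s_m(B)$, and $\sigma_n=1$ at leaves. We claim that

$$U_n(A)\ge p\,s_n(A)\,V_n. \tag{3}$$

This is clear if $A\cup\{t\}\notin\mathcal I$. Otherwise let $B$ be $A$ or $A\cup\{t\}$. Backward induction, monotonicity and homogeneity give $\rho_n(U(B))\ge p\,\sigma_n(B)\,C_n$. At a leaf both sides are zero. Average the two entries of the maximum with weights $1-px_n$ and $px_n$. This yields

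$$U_n(A)\ge px_nF_n+p\,s_n(A)\,C_n\ge p\,s_n(A)\,V_n,$$

which proves (3).

It remains to bound $s_0(\emptyset)$. Map binary strings to market nodes recursively, starting with the empty string and the root. Suppose that $\xi_0\dots\xi_{t-1}$ has been mapped to $n$. Map $\xi_0\dots\xi_t$ to a child $m$ of $n$ that minimizes $s_m(M_{t+1})$, or to any child if blocking has already occurred.

This map sends paths to paths. It therefore pulls policies back to policies, and $x$ back to a plan. By the recursion for $s$, the probability that this plan avoids blocking is $s_0(\emptyset)$. Thus $s_0(\emptyset)\ge1-\beta(p)$, and (3) proves part 1.

*Part 2.* Assume that $\beta=\beta(p)>0$, and take a plan $x$ that attains it. Put $L=\beta/p$ and fix $\varepsilon\in(0,1)$. We construct a weighted tree with two properties:

(a) some mixed policy collects at least $(1-\varepsilon)L$ on every path;

(b) every policy collects at most 1 on some path.

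Lemma 1 then gives a put with $\bar v\ge\alpha(1-\varepsilon)L$ and $v\le\alpha$. Letting $\varepsilon\to0$ proves the assertion.

Call a node of the binary tree a *trap* if its date $t$ is the first on its path with $M_t\cup\{t\}\notin\mathcal I$. Call a node *open* if neither it nor any ancestor is a trap. Write $n0$ and $n1$ for the children of $n$. Define $\Phi_n=1$ at traps, $\Phi_n=0$ at open leaves, and

$$\Phi_n=px_n\Phi_{n1}+(1-px_n)\Phi_{n0}$$

at the other open nodes. Then $0\le\Phi\le1$, and the value at the root is $\beta$.

At each open non-leaf node put $w_n=(\Phi_{n1}-\Phi_{n0})^+$. If $w_n=0$, delete $n1$ and its descendants. Let $\mathcal G$ be the remaining tree. For each open non-leaf node $n$ and each remaining child $n\xi$,

$$\Phi_{n\xi}\ge\Phi_n+(\xi-px_n)w_n,\qquad \Phi_n+(1-px_n)w_n\le1. \tag{4}$$

Indeed, if $w_n>0$, the first relation is an equality and the second says that $\Phi_{n1}\le1$. If $w_n=0$, they follow from $\Phi_{n0}\ge\Phi_n$ and $\Phi_n\le1$.

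We assign the weights from the root downwards. For a node $n$, let

$$Y_n=\sum_mx_mG_m,\qquad H_n=\sum_m\xi_{t(m)}G_m,$$

where $m$ ranges over the strict ancestors of $n$. At an open non-leaf node with $Y_n<L$, let $G_n$ be the largest number in $[0,w_n]$ such that $Y_n+x_nG_n\le L$. At a trap let $G_n=L/\varepsilon$. All other weights are zero.

If $n$ is open and $Y_n<L$, then $G_m=w_m$ at every strict ancestor $m$. Summing the first inequality of (4) along the path gives

$$0\le H_n\le\Phi_n-\beta+pY_n. \tag{5}$$

To prove (a), note that an open leaf cannot have $Y_n<L$, since the right side of (5) would be negative. So $x$ collects $L$ on each path without a trap. Let $e'$ exercise exactly at the traps. It is a policy because singletons are admissible, and it collects $L/\varepsilon$ on each path with a trap. The mixed policy $(1-\varepsilon)x+\varepsilon e'$ satisfies (a).

To prove (b), consider an open node $n$ with $G_n>0$. By (5), the choice of $G_n$, and (4),

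$$H_n+G_n\le\Phi_n+(1-px_n)G_n-\beta+p(Y_n+x_nG_n)\le\Phi_n+(1-px_n)w_n\le1. \tag{6}$$

Now let $e$ be any policy. Starting at the root, move from $n$ to $n1$ if $e_n=1$ and $n1\in\mathcal G$, and to $n0$ otherwise.

Every marked date on this path is an exercise date of $e$. Hence $e$ cannot exercise at a trap on the path, by closure of $\mathcal I$ under subsets. Conversely, each exercise at an open node of positive weight is marked. If there is such an exercise, apply (6) at the last one. It follows that $e$ collects at most 1 on the path.

*Part 3.* Part 2 and $\bar v\ge v$ give $\Gamma\ge\Lambda$. For $p=1/(2\Lambda)$ we have $\beta(p)\le1/2$, so part 1 gives $\Gamma\le4\Lambda$. □

Part 1 used only the recursion (2) and the monotonicity and homogeneity of $\rho_n$. It therefore also holds for robust multiple stopping on a finite tree, with an arbitrary non-empty compact convex set of transition probabilities at each node.

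### 4.1 The Case of Interval Caps

Call an admissible set $B$ *blocking* if $B\cup\{u\}\notin\mathcal I$ for some date $u$ later than all dates of $B$. Let $n_b$ be the largest number of pairwise disjoint blocking sets of size $b$ whose union is admissible. Put

$$\kappa=\max\Big\{1,\ \max_{b\ge1}n_b^{1/b}\Big\}.$$

**Theorem 2.** *Every contract satisfies $\Gamma\ge n_1$ and $\Gamma\ge0.63\,\kappa$. Every contract with interval caps satisfies $\Gamma\le22\,\kappa$, whatever the horizon and the number of caps.*

*Proof.* Use the plan that exercises on an admissible union of $n_b\ge1$ disjoint blocking sets of size $b$. Blocking occurs whenever one of these sets is fully marked. Therefore

$$\beta(p)\ge1-(1-p^b)^{n_b}.$$

Apply part 2 of Theorem 1. For $b=1$, letting $p\to0$ gives $\Gamma\ge n_1$. For any $b$, the choice $p=n_b^{-1/b}$ gives $\Gamma\ge0.63\,n_b^{1/b}$.

Now assume interval caps. Let $D_b$ be the set of first dates of those blocking sets of size $b$ that lie in an interval with cap $b$. Let $r_b$ be the largest size of an admissible subset of $D_b$. We first show that

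$$r_b\le3b\,n_b. \tag{7}$$

Take an admissible set $A=\{t_1<\dots<t_r\}\subseteq D_b$ with $r=r_b$. For each $i$ choose a blocking set $B_i$ of size $b$ that starts at $t_i$ and lies in an interval with cap $b$. That interval contains at most $b$ dates of $A$. So $B_i$ ends before $t_{i+b}$ whenever $i+b\le r$. Keep the sets $B_i$ with $i\equiv1\pmod{3b}$. They are disjoint, and there are at least $r/(3b)$ of them.

We check that their union is admissible. A capped interval $J$ that meets at most one of them is not violated, since each $B_i$ is admissible. Suppose that $J$ meets $s\ge2$ of them, the first being $B_i$ and the last $B_j$. Then $J$ contains $t_{i+b},\dots,t_j$. As $A$ is admissible,

$$b_J\ge3b(s-1)-b+1\ge sb.$$

The union has at most $sb$ dates in $J$, so (7) follows.

We also need a tail bound. If the conditional marking probabilities over a set of dates sum to at most $\mu$ on every path, then

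$$\Pr(\text{at least }j\text{ of these dates are marked})\le\mu^j/j!. \tag{8}$$

This follows by induction on the number of dates. If the first date has marking probability $q$ and $j\ge1$, the induction hypothesis bounds the left side by

$$q\,\frac{(\mu-q)^{j-1}}{(j-1)!}+\frac{(\mu-q)^j}{j!}\le\frac{\mu^j}{j!}.$$

Fix a plan and suppose that blocking first occurs at date $u$. Then $M_u$ is admissible, and $M_u\cup\{u\}$ violates the cap $b$ of some interval $I$ containing $u$. Thus $M_u\cap I$ is a blocking set of size $b$, and its first date $t$ belongs to $D_b$. Let $J_b(t)$ be an interval with cap $b$ that contains $t$ and has the latest possible right endpoint. Then $t$ is marked, and so are at least $b-1$ later dates of $J_b(t)$.

For fixed $b$ and $t\in D_b$, apply (8) with $\mu=pb$, conditionally on the marks up to $t$. Also note that $\sum_{t\in D_b}x_t\le r_b$ on every path. A union bound gives

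$$\beta(p)\le\sum_{b\ge1}p\,r_b\,\frac{(pb)^{b-1}}{(b-1)!}=\sum_{b\ge1}r_b\,p^b\,\frac{b^b}{b!}\le\sum_{b\ge1}b\,(3p\kappa)^b.$$

The last step uses (7), $n_b\le\kappa^b$ and $b^b/b!\le3^{b-1}$. For $p=1/(12\kappa)$ the sum is $4/9$. Part 1 of Theorem 1 gives $\Gamma\le12\kappa\cdot9/5<22\kappa$. □

**Corollary 1.** *Consider contracts with at most $h$ exercises in total.*

1. *Without further constraints, $\Gamma\le4$, and $\Gamma\to1$ as $h\to\infty$, uniformly in $T$.*
2. *If exercises must be at least $\ell\ge2$ periods apart and $T\ge(h-1)\ell+1$, then $\Gamma=h$.*
3. *If at most $k$ exercises are allowed in any $\ell$ consecutive dates, where $k<\ell$, $k\le h$ and $T\ge\ell\lfloor h/k\rfloor$, then*
$$0.63\,\lfloor h/k\rfloor^{1/k}\le\Gamma\le22\,(h/k)^{1/k}.$$

*Proof.* In case 1, blocking requires $h$ marks, and the marking probabilities sum to at most $ph$. Markov's inequality gives $\beta(p)\le p$, so $\Lambda=1$. The number of marks minus the sum of the marking probabilities is a martingale with variance at most $ph$. Hence $\beta(p)\le p/((1-p)^2h)$ for $p<1$. In part 1 of Theorem 1, let $h\to\infty$ and then $p\to1$.

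In case 2, the dates $0,\ell,\dots,(h-1)\ell$ form an admissible set, and each blocks the next date. So $\Gamma\ge n_1=h$. Conversely, if $x$ is a mixed policy, then $x/h$ is a mixed policy for the single exercise contract, by Sect. 3. That contract has an exact relaxation (see [4, 17] or Proposition 1 below), and its policies are allowed here. Hence $\bar v/h\le v$.

In case 3, every blocking set has at least $k$ dates, and $n_b\le h/b$. So $\kappa\le(h/k)^{1/k}$. The first $k$ dates of $\lfloor h/k\rfloor$ successive blocks of length $\ell$ show that $n_k\ge\lfloor h/k\rfloor$. Apply Theorem 2. □

In case 3 the gap is of order $h^{1/k}$, with absolute constants. It stays bounded as $h$ grows precisely when $k$ is at least of order $\log h$. In case 2 the trivial bound is the truth: the buyer's hedging price can be arbitrarily close to the fraction $1/h$ of the lowest martingale price.

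### 4.2 The Case of Finite-State Contracts

Let $\mathcal L$ be a family of finite subsets of $\{0,1,2,\dots\}$ that contains all singletons and is closed under subsets. We call it *finite-state* if a deterministic finite automaton accepts exactly the binary words whose ones are at a set of positions in $\mathcal L$. Such rules may include calendar effects and irreversible choices, and need not be given by interval caps. Let $\Gamma_T$ be the gap of the contract $\{A\in\mathcal L:A\subseteq\{0,\dots,T\}\}$, and $\beta_T$ its blocking probability.

**Theorem 3.** *For a finite-state family $\mathcal L$, either $\Gamma_T$ is bounded, or $\Gamma_T=\Theta(T^{1/k})$ for some integer $k\ge1$. The constants depend on $\mathcal L$. Every $k$ occurs.*

*Proof.* Choose $\ell\ge1$ such that reading $\ell$ zeros and reading $2\ell$ zeros have the same effect on every state. Adding $\ell$ zeros to a run of at least $\ell$ zeros then never changes acceptance.

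Call a residue modulo $\ell$ *rich* if members of $\mathcal L$ contain arbitrarily many dates with that residue. Let $D$ be the set of dates $t\ge\ell$ with a rich residue. There is a constant $r$ such that each member of $\mathcal L$ has at most $r$ dates outside $D$.

Fix a rich residue and an integer $j$. By passing to a subset, we find a member of $\mathcal L$ that consists of $j$ dates with this residue, all at least $\ell$ and spaced at least $2\ell$ apart. By the choice of $\ell$, every set with this description then belongs to $\mathcal L$. In particular, each class modulo $2\ell$ within $D\cap[0,T]$ is admissible. Averaging over the classes shows that $x=\mathbf 1_D/(2\ell)$ is a plan.

Now mark the dates of $D$ independently with probability $q\in(0,1)$. Let $\tau_q$ be the first date $t$ with $M_t\cup\{t\}\notin\mathcal L$. For $0<p<1$,

$$\Pr(\tau_{p/(2\ell)}\le T)\le\beta_T(p)\le\Pr(\tau_p\le T)+pr. \tag{9}$$

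The left inequality comes from the plan just constructed. For the right one, any plan marks a date outside $D$ with probability at most $pr$. Its marks in $D$ can be coupled to lie within independent marks of rate $p$, and adding marks preserves blocking.

If no pattern of marks in $D$ causes blocking, then $\beta_T(p)\le pr$. In this case $\Gamma_T$ is bounded, by Theorem 1.

Otherwise put $m(q)=\mathbb E[\tau_q-\ell]$. Translation by $\ell$ preserves membership in $\mathcal L$ for sets of dates that are at least $\ell$. Divide the dates from $\ell$ onwards into blocks of length $N$, a multiple of $\ell$. The marks within a block cause blocking in that block on their own with probability $a=\Pr(\tau_q<\ell+N)$, independently across blocks. Consequently

$$m(q)\le N/a. \tag{10}$$

For large $N$ we have $a>0$, so $m(q)$ is finite.

From date $\ell$ onwards, the automaton state and the date modulo $\ell$ form a finite Markov chain. Its transition probabilities are affine in $q$, and $\tau_q-\ell$ is a hitting time. By Cramer's rule on the states reachable before that time, $m(q)$ is a rational function of $q$. Blocking requires a mark, so $m(q)\ge1/q$. Therefore $m(q)\sim cq^{-k}$ as $q\to0$, for some $c>0$ and some integer $k\ge1$.

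Take $T<N\le T+\ell$ in (10). Together with (9), this gives

$$\beta_T(p)\le\frac{T+\ell}{m(p)}+pr.$$

For $p=c_1T^{-1/k}$ with $c_1$ small and $T$ large, the right side is at most $1/2$. For $p=c_2T^{-1/k}$ with $c_2$ large and $T$ large, Markov's inequality and (9) give $\beta_T(p)\ge1/2$. Parts 1 and 2 of Theorem 1 now yield $\Gamma_T=\Theta(T^{1/k})$.

Finally, consider the finite-state rule that allows at most $k$ exercises in any $k+1$ consecutive dates. It has $n_b=0$ for $b<k$, $n_k\ge\lfloor T/(k+1)\rfloor$, and $n_b\le T+1$ for all $b$. By Theorem 2 its gap is $\Theta(T^{1/k})$. □

### 4.3 Contracts with a Min–Max Representation

We finish by identifying the contracts with no gap at all. They are single exercise options, possibly with coupons that the holder collects until stopping.

**Proposition 1.** *We have $\Gamma(\mathcal I)=1$ if and only if there is a set $Z$ of dates such that $\mathcal I$ consists of the sets in which no date of $Z$ is followed by another date. For every other contract and every $R>1$, some put has $\bar v>v$.*

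*Proof.* Suppose that $\mathcal I$ has this form. Put $W_n=\max\{F_n,\rho_n(W)\}$ if $t(n)\in Z$, and $W_n=F_n+\rho_n(W)$ otherwise. Then $W_0$ is the value of a policy, so $W_0\le v$.

For a mixed policy $x$, let $y_n$ be 1 minus the sum of $x$ over the strict ancestors of $n$ with dates in $Z$. The inequality $x_n\le y_n$ holds for policies, and hence for $x$. Let $V_n=F_nx_n+\rho_n(V)$. Backward induction gives $V_n\le y_nW_n$. Indeed, $V_n$ is at most $x_nF_n+(y_n-x_n)\rho_n(W)$ at dates in $Z$, and at most $x_nF_n+y_n\rho_n(W)$ at other dates. Thus $\bar v\le v$.

For the converse, define

$$\mathcal I_t^0=\{A\subseteq\{t+1,\dots,T\}:A\in\mathcal I\},\qquad \mathcal I_t^1=\{A\in\mathcal I^0_t:A\cup\{t\}\in\mathcal I\}.$$

Suppose that each $\mathcal I_t^1$ equals $\{\emptyset\}$ or $\mathcal I_t^0$. Removing first dates one at a time shows that $\mathcal I$ has the stated form, with $Z=\{t:\mathcal I_t^1=\{\emptyset\}\}$.

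Otherwise there are dates $t<u$ with $\{t,u\}\in\mathcal I$, and a minimal set $A\in\mathcal I_t^0\setminus\mathcal I_t^1$. Put $a=|A|\ge1$. Take a tree that is a single path up to date $t$ and then splits into two paths. Assign weight 1 to date $t$, weight $2a-1$ to date $u$ on the first branch, and weight 2 to each date of $A$ on the second. All other weights are zero.

A policy that skips $t$ collects at most $2a-1$ on the first branch. A policy that exercises at $t$ collects at most $2a-1$ on the second. Now mix two policies equally. One skips $t$ and takes all later positive weights. The other takes $t$, then $u$ on the first branch and all but one date of $A$ on the second. The mixture collects $2a-\tfrac12$ on both branches. Lemma 1 gives a put with $\bar v>v$. □

The contract $\{A:|A|\le h\}$ with $2\le h\le T$ does not have the stated form. Hence Conjecture 1 of [10] fails for all such $h$ and $T$ and every $R>1$. Here is a small instance.

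*Example (A Put with Two Rights and Three Dates).* Let $R=1.1$, $K=121$ and $h=T=2$. The undiscounted stock price starts at 120 and moves to 143, 115.5 or 110. From 143 it moves to 157.3, from 115.5 to 145.2 or 108.9, and from 110 to 121.

The discounted prices at date 1 are 130, 105 and 100. If $y\in[1,2]$ rights remain, the put is worth $0$, $5y$ and $10$ at these nodes. The two extreme martingale measures give mass $2/5$ to the second node and $1/3$ to the third, respectively, with the rest on the first. The payoff at the root is 1. Exercising a fraction $x$ there is therefore worth

$$x+\min\{2(2-x),\ 10/3\}.$$

The choices $x=0$ and $x=1$ give $10/3$ and $3$, while the maximum over $[0,1]$ is attained at $x=1/3$. Thus $v=10/3$ and $\bar v=11/3$.

## 5 Conclusions

For non-negative payoffs and exercise rules without obligations, the worst-case error of linear programming in pricing a multiple exercise option is determined, within a factor of four, by a blocking probability. For interval caps it is of order $\max\{1,\max_bn_b^{1/b}\}$. For finite-state rules it is bounded or grows as an integer root of the horizon. It vanishes only for single exercise options with coupons.

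We have not determined the best constant in part 3 of Theorem 1, nor the complexity of computing $\beta(p)$ for a general contract. It also remains to treat minimum-take obligations, where payoffs of both signs arise and an additive measure of the gap is needed.
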